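# Erasure Codes and the Limits of Optimizing Matroid Rank Functions from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski, Rubinstein and Singer asked when a set function on $n$ elements can be maximized under a cardinality constraint $k$ from its values on uniformly random feasible sets. Additive and unit-demand functions can be, while for monotone submodular functions the best ratio is about $n^{-1/3}$. Both easy classes, and the instance that forces $n^{-1/3}$, consist of weighted matroid rank functions. We determine what happens between these extremes.

Consider any class of matroids that is closed under deletion and direct sums and contains a loop and a coloop. For every $k$, the best ratio for its weighted rank functions is determined by the best erasure code in the class, up to a factor $n^{\epsilon}$ in the ratio and a polynomial in the number of samples. One algorithm attains this bound for all classes. For $k\le n^{1/4}$, a characterization by girth replaces the factor $n^\epsilon$ by a constant.

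As consequences, a constant ratio takes polynomially many samples for planar graphs and $n^{\Theta(\log n)}$ samples for general graphs. For $s$-sparse vectors over a fixed finite field, with $s\ge3$ fixed, the optimal exponent from polynomially many samples is $(s-2)/(3s-2)$.

## 1 Introduction

An impossibility result for a broad class of objectives says little to someone whose objective has more structure. For optimization from samples, Balkanski, Rubinstein and Singer [3] show that polynomially many samples cannot guarantee a ratio of $n^{-1/3+\epsilon}$ for monotone submodular functions. They also show that additive and unit-demand functions can be optimized almost exactly. We ask how far each conclusion extends.

Matroids are a natural setting for this question. Additive functions are the weighted rank functions of free matroids, and unit-demand functions are those of matroids of rank one. The hard instance of [3, Theorem 5] is the rank function of the direct sum of a uniform matroid, a free matroid and loops.

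**Example: a dense cluster that looks like a forest.** A planner picks $k$ of $n$ network links whose endpoints are unknown. The value of a set of links is the size of its largest forest. Suppose that $k$ links form a tree, another $\gamma k$ links form a separate cluster on only $k/\gamma$ vertices, and the rest are self-loops. If samples almost never contain a cycle of the cluster, then tree links and cluster links look the same. The planner obtains about $2k/\gamma$ at best, although the tree is worth $k$.

A planar network cannot hide such a cluster, but that alone does not show that planar networks are easy. A coverage function that is additive on pairs is additive everywhere, so it cannot hide such a cluster either. Yet coverage functions are hard [3].

### 1.1 Hidden Clusters and Erasure Codes

The cluster in the example has low rank, but a random subset of it is almost always independent. We call a matroid a *$(p,\delta)$-code* if a random subset that contains each element independently with probability $p$ is dependent with probability at most $\delta$. For the columns of a parity-check matrix, this says that the code corrects random erasures of rate $p$ with block error at most $\delta$. The rank is then the redundancy of the code.

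*Are erasure codes the only obstacle to optimizing rank functions from samples?*

We show that they are. Whenever a class is hard, the matroids in it contain the material for a good code.

### 1.2 Our Results

A class of matroids is *closed* if it is closed under isomorphism, deletion and direct sums, and contains a loop and a coloop. We optimize the weighted rank functions of its $n$-element members, where $n\ge4$. For a nonempty loopless matroid $B$ with $|B|$ elements and rank $r(B)$, let

$$\operatorname{gap}_k(B)=\min\left\{\frac{|B|}{k},\ \frac{k}{r(B)}\right\}.$$

Our algorithms use uniformly random feasible sets. Our lower bounds hold with unit weights, unlimited computation and any fixed distribution over feasible sets.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $\mathcal C$ be closed and $1\le k\le n\le m$. Let $\gamma$ be the maximum of $1$ and the gaps $\operatorname{gap}_k(B)$ of the nonempty $(k/n,\,1/(nm))$-codes $B\in\mathcal C$ with $|B|\le n-k$.*

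*(a) No algorithm with $m$ samples has ratio better than $4/\gamma$.*

*(b) An algorithm that does not depend on $\mathcal C$ has ratio $\Omega_\epsilon(n^{-\epsilon}/\gamma)$, using $m^{O(1/\epsilon)}$ samples and arithmetic operations.*

Part (a) adapts the construction of [3]. The main contribution is part (b), which shows that no other construction does substantially better in any closed class. For small budgets, the factor $n^\epsilon$ can be removed.

**Theorem 2.** *Let $\mathcal C$ be closed and $\ell\ge1$ an integer. Let $\lambda$ be the largest $\operatorname{gap}_k(B)$ of a nonempty $B\in\mathcal C$ of girth greater than $\ell$.*

*(a) If $k\le n^{1/4}$, no algorithm with $n^{\ell/4}$ samples has ratio better than $3/\lambda$.*

*(b) For every $k$, an algorithm that is given $\ell$ and $\lambda$ has ratio $1/(15\lambda)$, using $n^{O(\ell)}$ samples and arithmetic operations.*

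In the remaining statements, positive results hold for every $k$ and negative results for a suitable $k$.

**Corollary 3.** *A closed class admits a constant ratio from polynomially many samples if and only if there are constants $\ell,d$ such that every member $B$ with $|B|>d\,r(B)$ has a circuit of size at most $\ell$.*

Planar graphs satisfy this condition with $\ell=2$ and $d=3$. General graphs do not, and for them the exponent keeps improving as the sample grows.

**Theorem 4.** *Let $\ell\ge2$ be an integer, possibly depending on $n$. Regular matroids, which include graphic matroids, admit ratio $\Omega(n^{-1/(2\ell)})$ from $n^{O(\ell)}$ samples. For graphic matroids, $n^\ell$ samples allow ratio only $O(n^{-1/(40\ell)})$. For both classes, a sufficiently small constant ratio therefore takes $n^{\Theta(\log n)}$ samples.*

A class has *exponent* $x$ if, for every $\epsilon>0$, some polynomial number of samples gives ratio $\Omega(n^{-x-\epsilon})$ and no polynomial number gives ratio $n^{-x+\epsilon}$.

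**Theorem 5.** *Fix $s\ge3$.*

*(a) Over any fixed finite field, the matroids of vectors with at most $s$ nonzero entries have exponent $(s-2)/(3s-2)$.*

*(b) Transversal matroids presented by bipartite graphs in which each element has at most $s$ neighbors have exponent $(s-2)/(3s-4)$.*

The functions in (b) are OXS valuations of bounded degree. Both exponents tend to the value $1/3$ of [3]. Finally, for classes that are also closed under contraction, we obtain criteria in terms of excluded minors.

**Theorem 6.** *Let $\mathcal C$ be closed and minor-closed, and allow polynomially many samples.*

*(a) If $\mathcal C$ contains all uniform matroids, or all matroids representable over some fixed finite field, it has exponent $1/3$. Otherwise it admits ratio $\Omega(n^{-1/3+\delta})$ for some $\delta>0$.*

*(b) Suppose that $\mathcal C$ omits some uniform matroid of rank two. Then it admits a constant ratio if and only if it omits some graphic matroid. Unless it contains all matroids over some fixed finite field, it admits ratio $\Omega(n^{-1/5-\epsilon})$ for every $\epsilon>0$.*

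We do not claim that $1/5$ is tight.

### 1.3 Additional Related Work

The algorithm of [3] gives ratio $\tilde\Omega(n^{-1/3})$ for all the classes above. The later version [4] allows infeasible samples. There the tight exponent for monotone submodular functions is $1/4$, and coverage functions have an $n^{-1/5+\epsilon}$ barrier. Constant ratios are known under bounded curvature [5], and for coverage functions when samples reveal what is covered [6]. Curvature gives nothing here, since the rank function of a loopless matroid with a circuit has curvature one. Learning rank functions is studied in [2], and good codes in minor-closed classes in [17].

We borrow several ideas. Estimating marginal contributions to a random set, and hedging with a random subset of the promising elements, come from [3]. Greedy selection by the smallest marginal contribution to a small subset appears in [7]. Counting the elements left unspanned by a random set follows [15]. Lemma 5 is an instance of the principle that a threshold with no local cause is sharp [11]. We prove it with the spread method of [1, 10].

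## 2 The Model

### 2.1 Preliminaries

**Matroids.** We follow [18]. Rank and closure are denoted by $r$ and $\operatorname{cl}$, and $U_{a,b}$ is the uniform matroid of rank $a$ on $b$ elements. The *girth* is the size of a smallest circuit, or infinity if there is none.

Given a matroid on $N=[n]$ and weights $w_e\ge0$, the *weighted rank function* $f(S)$ is the largest weight of an independent subset of $S$. It is monotone and submodular. We may assume that loops have weight zero. With $N^\theta=\{e:w_e>\theta\}$, the greedy algorithm shows that

$$f(S)=\int_0^\infty r(S\cap N^\theta)\,d\theta. \tag{1}$$

For a set function $g$ we write $g(e\mid X)=g(X\cup\{e\})-g(X)$.

**Random sets.** The set $X_p$ contains each element of $X$ independently with probability $p$. We use the standard fact that a binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.

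**Lemma 1.** *Let $g$ be monotone and submodular on a set $H$ of size $t$, with $g(\emptyset)=0$. Let $S$ be a uniformly random $k$-subset of $H$. Then both $g(H)$ and $\mathbf E\sum_{e\in H}g(e\mid S)$ are at most $(t/k)\,\mathbf E\,g(S)$.*

*Proof.* The mean value $G_j$ of a random $j$-subset is concave in $j$, and $G_0=0$. Hence $G_t\le (t/k)G_k$. The second quantity is zero if $k=t$. Otherwise it equals $(t-k)(G_{k+1}-G_k)\le (t-k)G_k/k$. □

### 2.2 Optimization from Samples

A set is *feasible* if it has at most $k$ elements, and $\mathrm{OPT}$ is the largest value of a feasible set. The matroid and the weights are unknown. An algorithm receives pairs $(S_i,f(S_i))$, where the $S_i$ are independent uniformly random feasible sets. It has *ratio* $\alpha$ on a class if, for every function in the class, it returns a feasible set of expected value at least $\alpha\,\mathrm{OPT}$.

**Discussion about the model.** Our expectation covers the samples too, whereas [3] asks for the guarantee with probability $1-\delta$ over the samples. Our lower bounds transfer with a loss of $1/(1-\delta)$. Our algorithms only need an event of probability $1-e^{-n}$ over the samples, so they transfer as well.

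Feasibility of the samples matters. With unit weights, the values of the $n$ prefixes of $N$ would reveal a basis.

## 3 Main Result: Characterization by Erasure Codes

We first turn a code into a hard instance. We then give an algorithm that can fail only if the matroid contains a dense set of a special kind, which we call robust. Finally, we show that robust sets are codes.

### 3.1 From Codes to Impossibility Results

The following is the argument of [3, Theorem 5], with an arbitrary matroid in place of the uniform one.

**Lemma 2.** *Let $\mathcal C$ be closed and let $B\in\mathcal C$ have its ground set inside $N$, with $1\le|B|\le n-k$. Suppose that a uniformly random $k$-subset of $N$ meets $B$ in a dependent set with probability at most $\beta$. Then, for any distribution over feasible sets, every algorithm with $m$ samples has ratio at most*

$$\frac{r(B)}{k}+\frac{k}{|B|}+m\beta .$$

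*Proof.* Take the direct sum of $B$, a set $G$ of $k$ coloops, and $n-k-|B|$ loops. Label its elements by a uniformly random bijection with $N$, and use unit weights. Then $\mathrm{OPT}=k$. Let $T=B\cup G$.

If $S_i\cap B$ is independent, then $f(S_i)=|S_i\cap T|$. The labeling is random and $|S_i|\le k$, so this holds for all samples with probability at least $1-m\beta$.

Let $S'$ be the output of the algorithm on the pairs $(S_i,|S_i\cap T|)$. Given $T$, the set $G$ is a uniformly random $k$-subset of $T$, independent of $S'$. Hence $\mathbf E f(S')\le r(B)+k^2/|T|$. With the same coins, the true output differs from $S'$ with probability at most $m\beta$, and its value is at most $k$. Some labeling is at least as bad as the average. □

*Proof of Theorem 1(a).* Assume $\gamma>1$, and let $B$ attain it. The set $N_{k/n}$ has at least $k$ elements with probability at least $1/2$, and dependence is preserved by adding elements. So Lemma 2 applies with $\beta=2/(nm)$. The ratio is at most $2/\gamma+2/n\le4/\gamma$. □

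### 3.2 An Algorithm Based on Local Marginal Contributions

The algorithm has integer parameters $\ell\ge1$ and $t$, with

$$2\ell\le k\le t\le n/2. \tag{2}$$

Let $\eta=1/(100n)$, let $R$ be a uniformly random $(k-\ell)$-subset of $N$, and define

$$F(A)=\mathbf E\,f(R\cup A).$$

The function $F$ is monotone and submodular, and samples reveal it on small sets.

**Lemma 3.** *From $n^{O(\ell)}$ samples one can compute estimates $\hat F(A)$ such that, with probability at least $1-e^{-n}$, we have $|\hat F(A)-F(A)|\le\eta\,\mathrm{OPT}$ for all $|A|\le\ell$.*

*Proof.* Let $Q$ be the number of feasible sets. Since $k\le n/2$, we have $Q\le n\binom nk\le n^{\ell+1}\binom n{k-\ell}$. Define

$$\omega_A(S)=Q\cdot\Pr[R\cup A=S]=Q\cdot\mathbf 1[A\subseteq S]\binom{|A|}{|S|-k+\ell}\Big/\binom n{k-\ell}.$$

The set $R\cup A$ is always feasible, so $\omega_A(S_i)f(S_i)$ has mean $F(A)$. It lies in $[0,\,2^\ell n^{\ell+1}\mathrm{OPT}]$. Let $\hat F(A)$ be its average over the samples. Hoeffding's inequality and a union bound over at most $(n+1)^\ell$ sets finish the proof. □

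**Algorithm 1** LocalGreedy$(\ell,t)$

1. Compute $\hat F$ and set $H\leftarrow\emptyset$.
2. For $i=1,\dots,t$, add to $H$ an element $e_i\notin H$ that maximizes
$$\operatorname{score}(e)=\min\{\hat F(e\mid A): A\subseteq H,\ |A|<\ell\}.$$
3. With probability $1/2$ return a fresh copy of $R$. Otherwise return a uniformly random $k$-subset $S$ of $H$.

With unit weights, a high score means that an element has a noticeable chance of staying unspanned when a few earlier elements are added to $R$. The next definition records this property.

**Definition 1.** *A set $Y\subseteq N$ is robust if it can be ordered so that the following holds. For every $e\in Y$, with $Y_{<e}$ its set of predecessors, and every $A\subseteq Y_{<e}$ with $|A|<\ell$,*

$$\Pr\big[e\notin\operatorname{cl}\big(A\cup(R\cap Y_{<e})\big)\big]>\eta .$$

Subsets of robust sets are robust. A robust set contains no circuit of size at most $\ell$, since the last element of a circuit is spanned by the others.

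**Lemma 4.** *Assume (2) and let $\kappa\ge1$. Suppose that every robust set $Y$ with $|Y|\le t$ satisfies*

$$|Y|\le\frac{2\kappa t}{k}\,r(Y). \tag{3}$$

*Then LocalGreedy$(\ell,t)$ returns a set of expected value at least $\mathrm{OPT}/\big(3(t/k+3\kappa)\big)$.*

*Proof.* Fix samples for which the estimates of Lemma 3 are accurate. Let $u$ be the score of $e_t$ when it was chosen. Scores never increase. So every $e_i$ had score at least $u$ when chosen, and every element outside the final set $H$ has final score at most $u$.

We first bound $\mathrm{OPT}$ in terms of $u$. By submodularity, $F(e\mid H)\le u+2\eta\,\mathrm{OPT}$ for all $e\notin H$. For an optimal set $S^\star$,

$$\begin{aligned}
\mathrm{OPT}&\le F(H\cup S^\star) &&\text{(monotonicity)}\\
&\le \mathbf E f(R)+f(H)+k(u+2\eta\,\mathrm{OPT}) &&\text{(submodularity)}\\
&\le \mathbf E f(R)+\tfrac tk\,\mathbf E f(S)+k(u+2\eta\,\mathrm{OPT}). &&\text{(Lemma 1)}
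\end{aligned}\tag{4}$$

We next extract robust sets from $H$. For $\theta\ge0$ let

$$\pi_\theta(e,A)=\Pr\big[e\notin\operatorname{cl}\big((R\cup A)\cap N^\theta\big)\big].$$

Call $A$ *admissible* for $e_i$ if $A\subseteq\{e_1,\dots,e_{i-1}\}$ and $|A|<\ell$. Let $H^\theta$ consist of the $e\in H\cap N^\theta$ with $\pi_\theta(e,A)>\eta$ for every admissible $A$. Since $H^\theta\subseteq N^\theta$, it is robust in the order of selection.

Fix $e\in H$. For admissible $A$, let $I_A=\{\theta\in[0,w_e):\pi_\theta(e,A)>\eta\}$. By (1) and $w_e\le\mathrm{OPT}$,

$$u-2\eta\,\mathrm{OPT}\le F(e\mid A)=\int_0^{w_e}\pi_\theta(e,A)\,d\theta\le |I_A|+\eta\,\mathrm{OPT}.$$

The function $\pi_\theta(e,A)$ is nondecreasing in $\theta$. So the sets $I_A$ are final segments of $[0,w_e)$, and they are nested. Their intersection is $\{\theta:e\in H^\theta\}$, and it has length at least $u-3\eta\,\mathrm{OPT}$. Summing over $e\in H$ gives

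$$\int_0^\infty|H^\theta|\,d\theta\ \ge\ t\,(u-3\eta\,\mathrm{OPT}). \tag{5}$$

Now fix $\theta$ and let $g(X)=r(X\cap H^\theta)$. The elements of $H^\theta$ spanned by $S\cap H^\theta$ form a robust set of rank $g(S)$. Every other element $e\in H^\theta$ has $g(e\mid S)=1$. By (3) and Lemma 1,

$$|H^\theta|\le\frac{2\kappa t}{k}\,\mathbf E\,g(S)+\mathbf E\sum_{e\in H}g(e\mid S)\le\frac{3\kappa t}{k}\,\mathbf E\,r(S\cap N^\theta).$$

Integrating over $\theta$ and using (1) and (5), we get $k(u-3\eta\,\mathrm{OPT})\le3\kappa\,\mathbf E f(S)$. Together with (4), this gives

$$(1-5k\eta)\,\mathrm{OPT}\le\mathbf E f(R)+(t/k+3\kappa)\,\mathbf E f(S).$$

The output has expected value $(\mathbf E f(R)+\mathbf E f(S))/2$. The lemma follows because $5k\eta\le1/20$ and the estimates are accurate with probability at least $1-e^{-4}$. □

### 3.3 Robust Sets Are Codes

Robustness only promises that an element stays unspanned with probability $\eta$. A code needs this probability to be extremely close to one. We obtain it by lowering the sampling rate slightly. The tool is the following form of the fractional expectation-threshold theorem.

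**Spread lemma** ([10], building on [1]). *There is an absolute constant $C_0\ge1$ with the following property. Let $|V|\le n$, and let $Z$ be a random subset of $V$ with $\Pr[A\subseteq Z]\le\sigma^{|A|}$ for all $A\subseteq V$. If $C_0\sigma\log n\le p\le1$, then with probability at least $1/2$ the set $V_p$ contains a set in the support of $Z$.*

Set

$$p=\frac{k}{4n},\qquad h=\lceil\log_2(2/\eta)\rceil,\qquad \sigma=\frac{p}{C_0h\log n}.$$

**Lemma 5.** *Assume (2). For $0<q<\sigma$, the restriction to any robust set $Y$ is a $\big(q,\ |Y|(q/\sigma)^\ell\big)$-code.*

*Proof.* If $Y_q$ is dependent, then some $e\in Y$ is spanned by its predecessors in $Y_q$. Fix $e$, let $V=Y_{<e}$, and let $\delta=\Pr[e\in\operatorname{cl}(V_q)]$. It suffices to show that $\delta\le(q/\sigma)^\ell$. Suppose not.

Let $Z$ be distributed as $V_q$ conditioned on spanning $e$. Choose an inclusion-maximal $A\subseteq V$ with $\Pr[A\subseteq Z]\ge\sigma^{|A|}$. Such a set exists because the empty set qualifies. Since $\Pr[A\subseteq Z]\le q^{|A|}/\delta$, we have

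$$(q/\sigma)^{|A|}\ge\delta>(q/\sigma)^\ell,$$

and therefore $|A|<\ell$.

By maximality, $\Pr[A'\subseteq Z\mid A\subseteq Z]\le\sigma^{|A'|}$ for all $A'\subseteq V\setminus A$. So the spread lemma applies, at rate $p/h$, to $Z\setminus A$ conditioned on $A\subseteq Z$. Every set in the support of this distribution spans $e$ together with $A$. The set $V_p$ can be coupled to contain $h$ independent copies of $V_{p/h}$. Hence

$$\Pr[e\notin\operatorname{cl}(A\cup V_p)]\le2^{-h}\le\eta/2 .$$

On the other hand, Markov's inequality gives $|N_p|\le k/2\le k-\ell$ with probability at least $1/2$. Conditioned on this event, $N_p$ can be coupled to lie inside $R$. Robustness then gives $\Pr[e\notin\operatorname{cl}(A\cup V_p)]>\eta/2$, a contradiction. □

*Proof of Theorem 1(b).* Let $\ell=\lceil8\log m/(\epsilon\log n)\rceil$, so that $n^{O(\ell)}=m^{O(1/\epsilon)}$. If $k<2\ell$, then $n^{O(\ell)}$ samples include an optimal set with probability at least $1-e^{-n}$, and we return the best sample.

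Otherwise the algorithm chooses uniformly among $O(\log n)$ options. One option returns a uniformly random $k$-set. The others run LocalGreedy$(\ell,t)$ for $t\in\{k,2k,4k,\dots\}$ with $t\le n/2$.

For the analysis, let

$$q=\sigma n^{-\epsilon/2},\qquad \Lambda=\frac{k}{nq}=\Theta(n^{\epsilon/2}\log^2n).$$

Note that $\Lambda\ge1$. It suffices to show that some option has ratio $\Omega(1/(\Lambda\gamma))$. If $4\Lambda\gamma k>n/2$, the random $k$-set has ratio $k/n\ge1/(8\Lambda\gamma)$ by Lemma 1. Otherwise some option has $2\Lambda\gamma k\le t\le4\Lambda\gamma k$. We verify (3) for this $t$, with $\kappa=\gamma$.

Let $Y$ be a nonempty robust set with $|Y|\le t$. Let $M^\ast\in\mathcal C$ be the direct sum of $\lceil t/|Y|\rceil$ copies of the restriction to $Y$. It has between $t$ and $2t\le n$ elements, and rank at most $2t\,r(Y)/|Y|$. Since $(q/\sigma)^\ell\le m^{-4}$, Lemma 5 and a union bound show that it is a $(q,nm^{-4})$-code.

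Keep each element of $M^\ast$ independently with probability $1/\Lambda$. Sampling the result at rate $k/n$ is the same as sampling $M^\ast$ at rate $q$. By Markov's inequality, with probability at least $2/3$ the result is a $(k/n,3nm^{-4})$-code, and $3nm^{-4}\le1/(nm)$. With probability at least $1/2$ it has at least $\lfloor2\gamma k\rfloor\ge\lfloor\gamma k\rfloor+1$ elements.

Fix an outcome with both properties, and delete elements until exactly $\lfloor\gamma k\rfloor+1\le n-k$ remain. We obtain a code $B$ of the kind in the definition of $\gamma$, with $|B|/k>\gamma$. That definition forces $k/r(B)\le\gamma$. Thus

$$\frac k\gamma\le r(B)\le \frac{2t\,r(Y)}{|Y|},$$

which is (3). Lemma 4 now gives ratio at least $1/(21\Lambda\gamma)$. □

## 4 Tight Bounds from Girth

### 4.1 Small Budgets and Constant Ratios

*Proof of Theorem 2.* We have $1\le\lambda\le k$, where the first inequality is witnessed by the free matroid on $k$ elements.

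(a) Take $B$ attaining $\lambda$ and delete elements until $\lceil\lambda k\rceil\le k^2\le n-k$ remain. A random $k$-set contains more than $\ell$ of them with probability at most

$$\binom k{\ell+1}\left(\frac{k^2}{n}\right)^{\ell+1}\le\left(\frac{k^3}{n}\right)^{\ell+1}. \tag{6}$$

This is at most $n^{-(\ell+1)/4}$. Lemma 2 bounds the ratio by $2/\lambda+n^{-1/4}\le3/\lambda$.

(b) Let $t=\lfloor\lambda k\rfloor+1\le2\lambda k$. If $k<2\ell$, return the best sample as before. If $t>n/2$, a random $k$-set has ratio at least $1/(4\lambda)$. Otherwise (2) holds, and we run LocalGreedy$(\ell,t)$.

Let $Y$ be a nonempty robust set with $|Y|\le t$. The direct sum of $\lceil t/|Y|\rceil$ copies of $Y$ has girth greater than $\ell$ and more than $\lambda k$ elements. Its rank is therefore at least $k/\lambda$. Its rank is also at most $2t\,r(Y)/|Y|$. So (3) holds with $\kappa=\lambda$, and Lemma 4 gives ratio $1/(15\lambda)$. □

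*Proof of Corollary 3.* Since $\operatorname{gap}_k(B)^2\le|B|/r(B)$, the condition gives $\lambda\le\sqrt d$ for every $k$, and Theorem 2(b) applies.

Conversely, suppose the condition fails, and fix an integer $c\ge1$. For every $d$ there is a $B\in\mathcal C$ of girth greater than $4c$ with $|B|>d\,r(B)$. At $k=\lceil\sqrt{|B|\,r(B)}\,\rceil$ its gap is at least $\sqrt d/2$. By Theorem 2(a), for all large $n$ the ratio from $n^c$ samples is at most $6/\sqrt d$. □

### 4.2 Graphic and Regular Matroids

The next lemma extends the Moore bound to regular matroids. Its proof is in Appendix A.

**Lemma 6.** *For $\ell\ge2$, a regular matroid of rank $r$ and girth greater than $2\ell$ has at most $16\,r^{1+1/\ell}$ elements.*

*Proof of Theorem 4.* A matroid with gap at least one has rank at most $k$. So Lemma 6 gives $\lambda^2\le16k^{1/\ell}$ for girth greater than $2\ell$, and Theorem 2(b) gives the algorithm.

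For the lower bound we use the random graphs of Erdős [8]. Let $v=\lfloor n^{1/5}\rfloor$ and $x=v^{1/(4\ell)}$. We show that the ratio is at most $24/\sqrt x$, so we may assume $x\ge3$.

In expectation, $G(v,x/v)$ has at least $vx/4$ edges and at most $\sum_{j=3}^{4\ell}x^j/(2j)\le v/3$ cycles of length at most $4\ell$. Delete one edge from each such cycle. Some outcome is a graph with girth greater than $4\ell$, at least $vx/8$ edges, and rank at most $v$. At $k=\lfloor v\sqrt x\rfloor\le n^{1/4}$ its gap is at least $\sqrt x/8$. Apply Theorem 2(a) with $4\ell$ in place of $\ell$. □

## 5 Tight Bounds for Sparse Matroids

A polynomial bound on the size of high-girth members translates into an exponent.

**Lemma 7.** *Let $\mathcal C$ be closed, and let $\ell\ge1$ and $\alpha\ge1$ be constants. Suppose that members of rank $r$ and girth greater than $\ell$ have $O(r^\alpha)$ elements. Then for every $\epsilon>0$, polynomially many samples give ratio $\Omega\big(n^{-(\alpha-1)/(3\alpha-1)-\epsilon}\big)$.*

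*Proof.* Apply Theorem 1(b) with $m=n^\ell$. Assume $\gamma>1$ and let $B$ attain it. A circuit of size at most $\ell$ would lie in $B_{k/n}$ with probability at least $n^{-\ell}$, so there is none. Hence $\gamma k\le|B|=O((k/\gamma)^\alpha)$.

With positive probability, $B_{k/n}$ is independent and has at least $\lfloor|B|k/n\rfloor$ elements. As $r(B)\ge1$, this gives $r(B)\ge|B|k/(2n)$, and so $\gamma^2\le2n/k$. Combining the two bounds,

$$\gamma^{\alpha+1}=O(k^{\alpha-1})=O\big((n/\gamma^2)^{\alpha-1}\big).$$

Thus $\gamma^{3\alpha-1}=O(n^{\alpha-1})$. □

*Proof of Theorem 5.* Both classes are closed. Let $\alpha=s/2$ in case (a) and $\alpha=s-1$ in case (b). The claimed exponent is then $(\alpha-1)/(3\alpha-1)$.

**The algorithm.** By Lemma 7, it suffices to find, for every $\epsilon>0$, an $\ell$ such that members of girth greater than $\ell$ have $O(r^{\alpha+\epsilon})$ elements.

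In case (a), the vectors of a rank-$r$ member use at most $sr$ coordinates. Naor and Verstraëte [16] prove the following for a fixed finite field and fixed $s,\epsilon$. If $\ell$ is a large enough constant, then a family of $s$-sparse vectors of length $v$ with no dependent subfamily of size at most $\ell$ has $O(v^{s/2+\epsilon})$ members. Case (b) is Lemma 8 in Appendix A.

**The lower bound.** Fix an integer $c\ge1$ and a small $\epsilon>0$. Let

$$v=\lceil n^{2/(3\alpha-1)}\rceil,\qquad b=\lceil v^\alpha n^{-\epsilon}\rceil,\qquad k=\lceil\sqrt{bv}\,\rceil .$$

For large $n$ we have $b+k\le n$ and $kb/(nv)=\Theta(n^{-3\epsilon/2})$.

Build a matroid $B$ on $b$ elements by letting each element draw $s$ independent uniform indices from $[v]$. In case (a), the element is the sum of the corresponding unit vectors. In case (b), the indices are its neighbors. In both cases $r(B)\le v$.

If $j$ given elements form a circuit, then at least $\alpha j$ of their $sj$ draws repeat an earlier draw. In case (a), this is because no index can be drawn exactly once. In case (b), it is because a circuit has fewer than $j$ neighbors, by Hall's theorem. Given the earlier draws, each draw is a repeat with probability at most $sj/v$. Let $C=s2^s$. A union bound over the positions of the repeats shows that the $j$ elements form a circuit with probability at most

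$$\min\{1,\,Cj/v\}^{\alpha j}\le(Cj/v)^j .$$

Let $L=\lceil(c+1)/\epsilon\rceil$. By the first bound, the expected number of circuits of size at most $L$ is $O(n^{-\epsilon})$. By the second,

$$\mathbf E\sum_{\text{circuits }Z,\ |Z|>L}\left(\frac kn\right)^{|Z|}\le\sum_{j>L}\left(\frac{eb}{j}\cdot\frac kn\cdot\frac{Cj}{v}\right)^j=o(n^{-c-1}).$$

So some outcome $B$ is a $(k/n,n^{-c-1})$-code. Its gap is

$$\Omega\big(\sqrt{b/v}\big)=\Omega\big(n^{(\alpha-1)/(3\alpha-1)-\epsilon/2}\big).$$

Theorem 1(a) with $m=n^c$ completes the proof. □

## 6 Minor-Closed Classes

We use two results on the density of a minor-closed class $\mathcal C$.

- **Covering theorem** [12, 14]. Suppose $\mathcal C$ omits $U_{a+1,b}$ for some $b>a\ge1$. Then either it contains all matroids over some finite field, or there is a constant $c$ such that each member of rank $r\ge1$ is a union of at most $r^c$ sets of rank at most $a$.
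- **Growth rate theorem** [13]. Suppose $\mathcal C$ omits some $U_{2,b}$. Then one of the following holds: its simple members have $O(r)$ elements; it contains all graphic matroids and its simple members have $O(r^2)$ elements; or it contains all matroids over some finite field.

*Proof of Theorem 6.* (a) Ratio $\tilde\Omega(n^{-1/3})$ is always achievable [3]. If $\mathcal C$ contains all matroids over some finite field, the matching lower bound follows from Theorem 5(a) with $s$ large.

If it contains all uniform matroids, we recover the instance of [3]. Take $k=\lfloor n^{1/3-\epsilon/2}\rfloor$ and $B=U_{\ell,k^2}$. For any polynomial number of samples and a large enough constant $\ell$, Lemma 2 and (6) bound the ratio by $(\ell+2)/k$.

In the remaining case, $\mathcal C$ omits some $U_{a+1,b}$ with $a\ge1$, since every uniform matroid is a minor of one of rank at least two. In a matroid of girth greater than $a+1$, a set of rank at most $a$ has at most $a$ elements. By the covering theorem, members of such girth have at most $ar^c$ elements. Lemma 7 applies, and $(\alpha-1)/(3\alpha-1)<1/3$ for every $\alpha\ge1$.

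(b) If $\mathcal C$ contains all graphic matroids, Theorem 4 rules out a constant ratio. If it omits one, the first alternative of the growth rate theorem holds, because graphic matroids are representable over every field. Corollary 3 then applies with $\ell=2$. The last claim is Lemma 7 with $\ell=\alpha=2$. □

Two questions remain open. We do not know whether the $n^{-O(1/\ell)}$ guarantee for regular matroids holds for every minor-closed class of quadratic growth. We also do not have an excluded-minor form of Corollary 3 for classes that contain all uniform matroids of rank two.

## Appendix

## A Density Bounds for Sections 4 and 5

*Proof of Lemma 6.* Let $\alpha=1+1/\ell\le3/2$. If $r\le2$, the matroid is free and the claim holds. For $r\ge3$ we prove the stronger bound $|E|\le16(r-2)^\alpha$ on the ground set $E$. Take a counterexample with $|E|$ minimum. Then $|E|>16$.

Suppose $E$ has a partition $(X,X')$ with $|X|,|X'|\ge3$ and $r(X)+r(X')\le r+2$. By the girth assumption both parts have rank at least three. Minimality gives

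$$|E|\le16(r(X)-2)^\alpha+16(r(X')-2)^\alpha\le16(r-2)^\alpha,$$

a contradiction. A 1- or 2-separation would also give such a partition: enlarge its smaller side to three elements if necessary, which raises $r(X)+r(X')$ by at most one per element. So the matroid is 4-connected.

By Seymour's theorem [19], a 4-connected regular matroid is graphic, cographic, or the ten-element matroid $R_{10}$. The last is too small. A simple cographic matroid has at most $3r\le9(r-2)$ elements. A graphic one comes from a graph on $r+1\le4(r-2)$ vertices. By the Moore bound, this graph has at most $2(r+1)^\alpha\le16(r-2)^\alpha$ edges. Each case is a contradiction. □

**Lemma 8.** *Fix integers $s\ge3$ and $\rho\ge2$. A transversal matroid of rank $r$ and girth greater than $\rho(s+1)$, presented so that each element has at most $s$ neighbors, has $O(r^{s-1+1/\rho})$ elements.*

*Proof.* Fix a basis. Every neighbor of an element is a neighbor of the basis, since otherwise the matching of the basis could be extended. So there are $v\le sr$ neighbors in total. Any $s+1$ elements with the same neighborhood are dependent, so each neighborhood occurs at most $s$ times. There are $O(v^{s-1})$ neighborhoods of size less than $s$.

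For a set $W$ of $s-2$ neighbors, form the graph of pairs $\{x,y\}$ such that $W\cup\{x,y\}$ is a neighborhood of size $s$. Suppose this graph contains $s+1$ internally disjoint paths of length $\rho$ with common endpoints. Their edges give $\rho(s+1)$ elements with only

$$(\rho-1)(s+1)+2+(s-2)=\rho(s+1)-1$$

neighbors, contradicting the girth assumption. Faudree and Simonovits [9] show that a $v$-vertex graph with no such system of paths has $O(v^{1+1/\rho})$ edges. Summing over the $O(v^{s-2})$ choices of $W$ proves the lemma. □
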